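# MINIMAX DEFICIENCY AND MEMORY OF RECURSIVE ESTIMATORS OF SMOOTH DISTRIBUTION FUNCTIONS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many observations a recursive estimator can save over the empirical distribution function when it keeps only $B$ bits between observations. The risk is the mean integrated squared error weighted by the density, and the density belongs to a known Sobolev-type class of order $m\ge1$ on $[0,1]$. The recursion may be randomized and may use the final sample size $n$. For $B\sim\kappa\,n^{1/(2m+1)}\log_2n$, the largest deficiency that can be guaranteed is $(\Delta+o(1))n^{2m/(2m+1)}$, and we find $\Delta$ for every $\kappa>0$. It changes sign at an explicit value of $\kappa$, and at a second finite value it reaches the optimum over all estimators. A deterministic recursion that does not use the final sample size attains the optimal order with memory of the same order.

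## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from a distribution function $F$ with density $f$. We measure the error of an estimator $\hat F_n$ by

$$MISE(\hat F_n)=E\int(\hat F_n(x)-F(x))^2f(x)\,dx .$$

For the empirical distribution function $F_n$ this equals $1/(6n)$. The number of observations that it needs to match $\hat F_n$ is therefore

$$j(n)=\min\{l\ge1:\ 1/(6l)\le MISE(\hat F_n)\},\tag{1.1}$$

and $j(n)-n$ is its deficiency in the sense of Hodges and Lehmann [9].

Reiss [13] and Falk [5] showed that kernel smoothing can make the deficiency at a point diverge, and Berg and Politis [2] treated kernels of infinite order. Isogai and Hirose [10] introduced recursive kernel estimators of $F$, partly to avoid storing the sample. For these estimators Hirose [8, Theorem 3.2] proved that $(j(n)-n)/\sum_{i\le n}h_i$ converges to a multiple of $\int f^2$. His result applies when $f'$ is bounded and almost everywhere continuous and, for example, the bandwidths are $h_i=i^{-a}$ with $1/3<a\le1/2$. For a fixed density with $m$ bounded derivatives and a suitable kernel, his expansion of the MISE also yields the order $n^{2m/(2m+1)}$. Slaoui [14] studied more general step sizes. Without any restriction on computation, second order minimax constants of the type of Pinsker [11] were found by Golubev and Levit [7]; see also Efromovich [4].

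These results do not say how much must be stored. A recursive kernel estimator updates a function whose formula gains a term with each observation. Storage has been studied for first order risks in other models. Zhu and Lafferty [18] found the analogue of Pinsker's constant when the final estimate is quantized. Zhang and Simon [17] and Quan and Lin [12] determined the memory needed for one-pass nonparametric regression up to logarithmic factors. Braverman, Garg and Woodruff [3] showed that tracking sums in a stream costs a further factor of order $\log n$. Wu, Wang and Deng [15] proved a corresponding bound on Fisher information for mean estimation.

In this paper we find the largest deficiency that any recursive estimator can guarantee, with its exact constant, as a function of the memory. The densities live on $[0,1]$ and satisfy a Sobolev condition of known order $m$. They also satisfy a known bound $L$ on $\int(f^{(m)})^2f$, the functional that governs the bias in [8]. For $m=1$, the case of [8, Theorem 3.2], the answer is as follows, with constants rounded.

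* The empirical distribution function can be beaten uniformly with $\kappa(Ln)^{1/3}\log_2n$ bits if $\kappa$ exceeds $0.0719$. Below this threshold, every recursive estimator loses order $n^{2/3}$ observations at some $F$.
* At $\kappa=0.1779$ the guaranteed deficiency reaches $2.278\,L^{-1/3}n^{2/3}$, and no estimator based on the full sample guarantees more.

The value for unlimited memory is a result of the type of [7]. The contribution here is the whole curve, including both thresholds. It is attained by letting the high frequencies share the memory in time. The lower bound uses the van Trees method, following Gill and Levit [6] and, for information constraints, Barnes, Han and Özgür [1]. It also uses the idea of adding information over time scales, which is due to [3] and appears in [15]. The inequality in [15, Lemma B.3] has leading constant $4$. We need the constant $2$, for bounded scores in growing dimension, and prove this version in Lemma 4.2.

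Section 2 defines the estimators, Section 3 states the results, and Section 4 contains the proofs.

## 2. Recursive estimators with finite memory

We call $\hat F_n$ a *recursive estimator with $B$ bits* if it is determined by $Y_n$, where $Y_0$ is constant,

$$Y_i=\Phi_i(Y_{i-1},X_i,U_i),\qquad 1\le i\le n,\tag{2.1}$$

and each $Y_i$ takes values in a set of at most $2^B$ elements. The $U_i$ are independent uniform variables, independent of the data. The measurable maps $\Phi_i$ are arbitrary and may depend on $n$. Only the memory carried from one observation to the next is counted. As with the higher order kernels in [8], estimates need not be monotone.

Fix an integer $m\ge1$ and $L>0$, and put $\alpha=1/(2m+1)$. Integrals are over $[0,1]$ unless indicated, and $\log$ is the natural logarithm. For $0<z\le1$ and $0<t<1$ set

$$\lambda=\frac{1-z^{m+1}}z,\quad w(t)=1-t^{m+1},\quad y(t)=\max\{w(t),\lambda t\},\quad\tau(t)=\frac{w(t)}{y(t)} .$$

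Thus $y=w$ on $(0,z]$ and $y(t)=\lambda t$ on $[z,1)$. Define

$$\begin{aligned}
p(z)&=\int t^{m-1}y(t)\,dt=\frac{z^m}m-\frac{z^{2m+1}}{2m+1}+\frac{(1-z^{m+1})^2}{(m+1)z},\\
r(z)&=\int\tau(t)\,dt=\frac{mz}{m+1}-\frac{z\log z}{1-z^{m+1}},\qquad r(1)=1,\\
g(z)&=1+\int\frac{1-y(t)}{t^2}\,dt=\frac{1+z^{m+1}/m+(1-z^{m+1})\log z}{z},
\end{aligned}$$

and

$$c(z)=\Big(\frac L{\pi^{2m}p(z)}\Big)^\alpha,\qquad\kappa(z)=\frac{1-\alpha}2\,r(z)c(z),\qquad\Delta(z)=\frac{6g(z)}{\pi^2c(z)}.\tag{2.2}$$

These functions are continuous. Since $\lambda$ decreases in $z$, the integral forms show that $\kappa$ increases strictly from $0$ to $\kappa(1)$, and that $g$ increases strictly from $-\infty$ to $1+1/m$. Let $z_*$ be the zero of $g$. We omit the argument $z$ when it is fixed.

Let $\varphi_k(x)=\sqrt2\cos\pi kx$, $\psi_k(x)=\sqrt2\sin\pi kx$ and $\theta_k=\int\varphi_kf$. Put

$$K=\lceil cn^\alpha\rceil,\qquad\chi_k=\min\{k/\sqrt K,\ 1,\ (K/k)^{m+1}\},\qquad w_k=1-(k/K)^{m+1}\chi_k .$$

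Then $w_k=w(k/K)$ for $\sqrt K\le k<K$, and $w_k=0$ for $k\ge K$. These are Pinsker-type weights, modified at the lowest frequencies. Our recursions approximate

$$\tilde F_n(x)=x+\sum_{k=1}^{K-1}w_k\bar\theta_k\frac{\psi_k(x)}{\pi k},\qquad\bar\theta_k=\frac1n\sum_{i=1}^n\varphi_k(X_i).\tag{2.3}$$

**The estimator $\hat F_n^z$.** For $1\le k<K$ put

$$R=\lceil\log n\rceil,\quad b=\lceil K/R\rceil,\quad\tau_k=\tau(k/K),\quad\delta_k=\frac{k\sqrt b}{KR},\quad\gamma_k=\frac{k\sqrt n}{KR}.$$

Divide the observations into $R$ consecutive epochs whose lengths differ by at most one. Divide each epoch into batches of length $b$, the last possibly shorter. *Random rounding* to $\delta\mathbb Z$ replaces a number by one of the two neighbouring multiples of $\delta$, with probabilities that preserve its mean. Every random choice uses fresh randomness. Each frequency $k$ has a permanent register $C_k$, initially zero.

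1. At the start of an epoch, frequency $k$ is declared active with probability $\tau_k$. Each active frequency receives a temporary register, initially zero.
2. The observations of the current batch are stored as $X_i'=\lfloor n^2X_i\rfloor/n^2$. At the end of the batch, for each active $k$, the sum of the $\varphi_k(X_i')$ is randomly rounded to $\delta_k\mathbb Z$ and added to the temporary register. The batch is then erased.
3. At the end of the epoch, each temporary register is randomly rounded to $\gamma_k\mathbb Z$, added to $C_k$, and erased.

The estimator $\hat F_n^z$ is (2.3) with $C_k/(n\tau_k)$ in place of $\bar\theta_k$.

A register holds an integer multiple $l$ of its mesh, with $|l|\le n^{O(1)}$. We write $l$ in binary after a header giving its sign and length, using $\log_2(1+|l|)+O(\log\log n)$ bits. If the whole state would ever need more than

$$\kappa(z)n^\alpha\log_2n+n^\alpha\sqrt{\log n}\tag{2.4}$$

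bits, the recursion enters an absorbing state and returns $\hat F^z_n(x)=x$. Hence $\hat F_n^z$ is a recursive estimator with $(\kappa(z)+o(1))n^\alpha\log_2n$ bits.

**The estimator $\check F_n$.** This recursion is deterministic and does not use the final sample size. As in [12], it starts each coefficient before that coefficient is needed. Let $\{A_i\}$ be positive and nondecreasing, and put $N_i=\lceil A_ii^\alpha\rceil$. At time $i$, for each $k\le N_i$, round $\varphi_k(X_i)$ down to a multiple of $4^{-\lceil\log_2i\rceil}$ and add it to register $k$. Define $\check F_n$ by (2.3) with $z=1$, replacing $\bar\theta_k$ by the average of the terms in register $k$, or by zero if there are none. At time $n$ each register needs $3\log_2n+O(1)$ bits, so the total is $(3+o(1))A_nn^\alpha\log_2n$.

## 3. Mean integrated squared error and deficiency

Fix $M\ge L$. We use the following conditions.

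**ASSUMPTION A.**

(A1) $f$ is a density on $[0,1]$ with $\sum_{k\ge1}(\pi k)^{2m}\theta_k^2\le M$.

(A2) $\Omega(f)\equiv\int(f^{(m)})^2f\le L$.

Let $\mathcal W$ be the class of $F$ satisfying (A1), and $\mathcal F$ the class satisfying both conditions. Condition (A1) says that the even $2$-periodic extension of $f$ has $m$ square integrable derivatives and $\int(f^{(m)})^2\le M$. For $m=1$ it imposes no boundary condition. The density may vanish and $f^{(m)}$ may be unbounded. The constant $M$ enters neither the estimators nor (2.2).

The first two lemmas give the bias and variance of (2.3). Throughout, $z\in(0,1]$ is fixed.

**LEMMA 3.1.** *Uniformly in $F\in\mathcal W$,*

$$\int(E\tilde F_n-F)^2f\le(\pi K)^{-2m-2}\{\Omega(f)+o(1)\}.$$

*For each fixed $F\in\mathcal W$ the left side is $o(K^{-2m-2})$.*

**LEMMA 3.2.** *Uniformly in $F\in\mathcal W$,*

$$\int Var(\tilde F_n)f=\frac1{6n}-\frac{G\int f^2+o(1)}{\pi^2nK},\qquad G=1+\int\frac{1-w(t)^2}{t^2}dt=\frac{2(m+1)^2}{m(2m+1)} .$$

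Adding the cost of limited memory gives the following expansion.

**THEOREM 3.1.** *Uniformly in $F\in\mathcal W$,*

$$MISE(\hat F_n^z)=\frac1{6n}-\frac{g+G(\int f^2-1)+p-\beta_n(F)+o(1)}{\pi^2c\,n^{1+\alpha}},$$

*where $0\le\beta_n(F)\le p\,\Omega(f)/L+o(1)$. For each fixed $F\in\mathcal W$, $\beta_n(F)\to0$.*

Since $\int f^2\ge1$, the numerator is at least $g+o(1)$ on $\mathcal F$. No estimator with the same memory has a better uniform bound.

**PROPOSITION 3.1.** *Suppose either that $z<1$ and $\hat F_n$ is recursive with at most $(\kappa(z)+o(1))n^\alpha\log_2n$ bits, or that $z=1$ and $\hat F_n$ is any estimator. Then*

$$\sup_{F\in\mathcal F}MISE(\hat F_n)\ge\frac1{6n}-\frac{g+o(1)}{\pi^2c\,n^{1+\alpha}} .$$

We now define the minimax deficiency

$$D_n(B)=\sup_{\hat F_n}\ \inf_{F\in\mathcal F}\,(j(n)-n),$$

where the supremum is over recursive estimators with $B$ bits. For $B=\infty$ it is over all estimators. The following is our main result.

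**THEOREM 3.2.** *Let $m\ge1$ and $0<L\le M$, and put $\kappa_n=B_n/(n^\alpha\log_2n)$.*

(i) *If $\kappa_n\to\kappa(z)$ with $0<z<1$, then*

$$\lim_{n\to\infty}\frac{D_n(B_n)}{n^{2m/(2m+1)}}=\Delta(z).$$

(ii) *If $\liminf\kappa_n\ge\kappa(1)$, in particular if $B_n=\infty$, then*

$$\lim_{n\to\infty}\frac{D_n(B_n)}{n^{2m/(2m+1)}}=\Delta(1)=\frac{6(m+1)}{\pi^2m}\Big(\frac{\pi^{2m}(m+1)}{m(2m+1)L}\Big)^{\alpha}.$$

(iii) *If $\liminf\kappa_n>\kappa(z_*)$, then $D_n(B_n)\to+\infty$. If $\limsup\kappa_n<\kappa(z_*)$, then $D_n(B_n)\to-\infty$. In both cases $|D_n(B_n)|$ is at least of order $n^{2m/(2m+1)}$.*

**Example 3.1.** For $m=1$ we have $z_*=e^{-x}$, where $x>0$ solves $\coth x=x$. Thus

$$z_*\approx0.3013,\quad\kappa(z_*)\approx0.0719L^{1/3},\quad\kappa(1)\approx0.1779L^{1/3},\quad\Delta(1)\approx2.278L^{-1/3}.$$

The next theorem concerns a single recursion that runs indefinitely, as those in [8] do.

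**THEOREM 3.3.** *Suppose that $A_n\uparrow A\in(2c(1),\infty]$. There is a constant $C$, depending only on $m,L,M$, such that $\check F_n$ satisfies*

$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal F}\frac{j(n)-n}{n^{2m/(2m+1)}}\ge\Delta(1)-CA^{-2m-1}.$$

A large constant $A_n$ thus gives the optimal order of deficiency with the smallest possible order of memory. Any $A_n\to\infty$ gives the optimal constant $\Delta(1)$. We do not claim that the curve in Theorem 3.2(i) can be attained without knowing $n$.

**Remark 3.1.** For $z=1$ we have $g+p=G$. Theorem 3.1 then gives, for each fixed $F\in\mathcal W$,

$$\frac{j(n)-n}{n^{1-\alpha}}\to\frac{6G}{\pi^2c}\int f^2 .$$

This has the form of [8, Theorem 3.2(ii)]. For $m=1$ it holds at the order $n^{2/3}$ for every absolutely continuous density on $[0,1]$ with $f'\in L^2$.

**Remark 3.2.** The results of [8] concern a fixed $F$ on the whole line. A uniform result needs some restriction on the spread of $F$. Indeed, dilation leaves the MISE unchanged while making the derivatives of $f$ arbitrarily small, and $\Delta(1)\to0$ as $L\to\infty$. On the other hand, the MISE is invariant under increasing changes of variable. Our results therefore carry over to $\{F\circ F_0:F\in\mathcal F\}$ for any known continuous, strictly increasing distribution function $F_0$ on the line.

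## 4. The proofs

Put $a_j=\int f(x)\cos(\pi jx)\,dx$ for $j\in\mathbb Z$. Then $\theta_k=\sqrt2a_k$ and $\sum_ja_j^2=\int f^2$. On $\mathcal W$ the quantities $\sum j^2a_j^2$, $\sum|a_j|$ and $\|f\|_\infty$ are uniformly bounded. Note also that $n\asymp K^{2m+1}$.

**PROOF OF LEMMA 3.1.** Since $F(x)=x+\sum\theta_k\psi_k(x)/(\pi k)$,

$$(\pi K)^{m+1}(F-E\tilde F_n)=\sum_{k\ge1}\chi_k(\pi k)^m\theta_k\psi_k .\tag{4.1}$$

We have $0\le\chi_k\le1$, and $\chi_k\to0$ for each $k$. The assertion for fixed $F$ follows by dominated convergence.

For the uniform bound, extend $f$ evenly to the circle $\mathbb R/2\mathbb Z$ with normalized measure. The right side of (4.1) is $Tf^{(m)}$, where $T$ multiplies the coefficient of $e^{i\pi jx}$ by $\chi_{|j|}(i\,\mathrm{sgn}\,j)^{-m-1}$ for $j\ne0$ and annihilates constants. These multipliers have modulus at most one, and consecutive ones differ by $O(K^{-1/2})$. So $\|T\|\le1$ on $L^2$, and the commutator of $T$ with multiplication by a fixed trigonometric polynomial tends to zero in operator norm.

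The functions $\sqrt f$, $F\in\mathcal W$, are uniformly bounded and equicontinuous. For each $\varepsilon>0$, they all lie within uniform distance $\varepsilon$ of a finite set of trigonometric polynomials. Hence $\|\sqrt f\,T-T\sqrt f\|\to0$ uniformly on $\mathcal W$, and

$$\|\sqrt f\,Tf^{(m)}\|_2\le\|\sqrt f\,f^{(m)}\|_2+o(1)\sqrt M .$$

The squared integrands are even, so these norms equal the corresponding norms on $[0,1]$. Squaring proves the lemma. ∎

**PROOF OF LEMMA 3.2.** We have $I(x'\le x)-x=\sum_k\varphi_k(x')\psi_k(x)/(\pi k)$ in $L^2([0,1]^2)$, and

$$Cov(\varphi_k(X_1),\varphi_l(X_1))=a_{k-l}+a_{k+l}-\theta_k\theta_l,\qquad\int\psi_k\psi_lf=a_{k-l}-a_{k+l}.$$

Put $v_{kl}=(1-w_kw_l)/(kl)$. Subtracting the integrated variance of $\tilde F_n$ from that of $F_n$ gives

$$\pi^2\Big(\frac16-n\int Var(\tilde F_n)f\Big)=\sum_{k,l\ge1}v_{kl}\{a_{k-l}^2-a_{k+l}^2-\theta_k\theta_l(a_{k-l}-a_{k+l})\}.\tag{4.2}$$

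Since $0\le1-w_k\le\min\{1,(k/K)^2\}$ and $(k^2+l^2)/(kl)\le2+|k-l|$,

$$0\le v_{kl}\le\min\{(2+|k-l|)K^{-2},\ (kl)^{-1}\}.\tag{4.3}$$

The terms of (4.2) containing $a_{k+l}^2$ therefore sum to $O(K^{-2}\sum j^2a_j^2)$. As $|ja_j|$ is bounded, those containing $\theta_k\theta_l$ sum to $O(K^{-2}(\sum|\theta_k|)^2)$. Both are $O(K^{-2})$.

The remaining part is $\sum_{j\in\mathbb Z}a_j^2\sum_kv_{k,k+|j|}$. By (4.3) and dominated convergence, $K\sum_kv_{k,k+|j|}\to G$ for each $j$. This quantity is also at most $3+|j|$ and does not depend on $F$. Because $\sum j^2a_j^2$ is bounded, $K$ times the remaining part equals $G\sum a_j^2+o(1)$ uniformly on $\mathcal W$. ∎

**PROOF OF THEOREM 3.1.** First run the recursion without the limit (2.4), and call the result $F_n^\circ$. All estimates below are uniform on $\mathcal W$.

*Memory.* For large $n$ there are at most $2n/b$ batches. Given the data and the activations, the rounding errors at frequency $k$ are martingale differences. The squares of their bounds sum to at most

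$$(2n/b)\delta_k^2+R\gamma_k^2\le3n(k/K)^2/R.\tag{4.4}$$

Given the activations, a register is a sum of at most $n$ independent variables $\varphi_k(X_i')$, plus rounding errors. Moreover $|\varphi_k(X_i')-\varphi_k(X_i)|=O(k/n^2)$, and $\sum\tau_k\le rK$ because $\tau$ is nonincreasing. Apply the Hoeffding–Azuma inequality and a union bound. Outside an event of probability $n^{O(1)}e^{-c'R^2}$, with $c'>0$, the following hold at all times:

* at most $rK+R\sqrt K$ frequencies are active;
* both registers of each frequency $k$ have absolute value at most $n|\theta_k|+R\sqrt n$.

Put $q_k=(K/k)(1+\sqrt n|\theta_k|)$. The integers in the temporary and permanent registers are then bounded in absolute value by $R^2q_k\sqrt{n/b}$ and $R^2q_k$, respectively. By (A1) and the Cauchy–Schwarz inequality,

$$\sum_{k<K}\log q_k\le(m+1)\sum_{k<K}\log\frac Kk+\sqrt n\sum_{k<K}\Big(\frac kK\Big)^m|\theta_k|\le(m+1)K+\frac{\sqrt{nKM}}{(\pi K)^m}=O(K).$$

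The stored batch and the activation flags need $O(K)$ bits. The state therefore has length at most

$$\tfrac12(rK+R\sqrt K)\log_2(n/b)+O(K\log\log n)=\kappa n^\alpha\log_2n+O(n^\alpha\log\log n),$$

which is below (2.4) for large $n$. Since $|F_n^\circ|\le n^{O(1)}$ always, $MISE(\hat F_n^z)=MISE(F_n^\circ)+O(n^{-2})$.

*Risk.* Given the data $X$, the $C_k$ are independent with means $\tau_k\sum_i\varphi_k(X_i')$. Thus $E[F_n^\circ|X]=\tilde F_n+O(K/n^2)$. As $MISE(\tilde F_n)=O(1/n)$, we obtain

$$MISE(F_n^\circ)=MISE(\tilde F_n)+\sum_{k<K}\frac{w_k^2(1-a_{2k})}{(n\tau_k\pi k)^2}E\,Var(C_k|X)+O(n^{-2}).\tag{4.5}$$

Let $S_{kl}$ be the sum of $\varphi_k(X_i')$ over epoch $l$. By (4.4),

$$Var(C_k|X)=\tau_k(1-\tau_k)\sum_lS_{kl}^2+O(n(k/K)^2/R).$$

The ratios $w_k/\tau_k$ are bounded, so the last term contributes $O(1/(nKR))$ to (4.5). The first term vanishes for $k\le zK$. For $k>zK$ we have $a_{2k}=o(1)$ and $\theta_k=o(1)$, so that

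$$E\sum_lS_{kl}^2=n(1+o(1))+O(n^2\theta_k^2/R).$$

The last term here contributes $O(R^{-1}\sum_{k>zK}\theta_k^2/k^2)=O(1/(nKR))$. Since $w^2(1-\tau)/\tau=w(y-w)$, the sum in (4.5) equals

$$\frac{Q+o(1)}{\pi^2nK},\qquad Q=\int\frac{w(y-w)}{t^2}dt .$$

Now $p=\int(1-w)y\,t^{-2}dt$, and therefore

$$G-Q=1+\int\frac{1-wy}{t^2}dt=g+p.$$

Set $\beta_n(F)=\pi^2nK\int(E\tilde F_n-F)^2f$. Since $n\pi^{-2m}K^{-2m-1}\to p/L$, Lemmas 3.1 and 3.2 give the theorem. ∎

The lower bound needs two lemmas. In both, $(Y_i)$ is a recursion (2.1) with $B$ bits, and $\xi$ is an $\mathbb R^d$-valued function with

$$E\xi(X_1)=0,\qquad Cov\,\xi(X_1)\preceq I_d,\qquad|\xi|^2\le4d.\tag{4.6}$$

For real $t$ put $Y_t=Y_i$, where $i=\min\{n,\max\{0,\lfloor t\rfloor\}\}$. Let $S(s,t)$ be the sum of $\xi(X_i)$ over $1\le i\le n$ with $s<i\le t$. We write $H$ for entropy and $\mathcal I$ for mutual information, in natural units.

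We use the following theorem of Zhai [16, Theorem 1.1]. Let $S$ be a sum of $l$ independent, identically distributed, centred vectors in $\mathbb R^d$ of norm at most $\beta$. Then $S$ can be coupled with a centred Gaussian vector $W$ of the same covariance so that $\|S-W\|_2\le5\sqrt d\,\beta(1+\log l)$.

**LEMMA 4.1.** *Let $\omega=10d(1+\log n)$. For $s<t\le u$,*

$$\|E[S(s,t)|Y_s,Y_u]\|_2\le\big[2(t-s+1)\{H(Y_u|Y_s)-H(Y_u|Y_t)\}\big]^{1/2}+\omega .$$

**PROOF.** Let $\mathbf X$ be the block of observations in $S(s,t)$, and let $l\le t-s+1$ be its length. We may assume $l\ge1$. Generate the Gaussian vector $W$ of Zhai's theorem from $S(s,t)$ and fresh randomness. Then $\|S(s,t)-W\|_2\le\omega$.

Condition on a value of $(Y_s,Y_u)$, and let $v$ be the conditional mean of $W$. Apply the variational inequality for relative entropy with the test function $\langle v,\cdot\rangle/l$. Since $Cov\,W\preceq lI_d$, the conditional law of $W$ has relative entropy at least $|v|^2/(2l)$ with respect to its unconditional law. Averaging gives

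$$E|E[W|Y_s,Y_u]|^2\le2l\,\mathcal I(W;Y_s,Y_u)\le2l\,\mathcal I(\mathbf X;Y_s,Y_u).$$

As $\mathbf X$ is independent of $Y_s$, the last information equals $H(Y_u|Y_s)-H(Y_u|Y_s,\mathbf X)$. Finally, (2.1) gives

$$H(Y_u|Y_s,\mathbf X)\ge H(Y_u|Y_s,\mathbf X,Y_t)=H(Y_u|Y_t).$$

The triangle inequality completes the proof. ∎

**LEMMA 4.2.** *Suppose that $d\asymp n^\alpha$ and $B=O(d\log n)$. Uniformly in the recursion, the law of $X_1$ and $\xi$ satisfying* (4.6),

$$J\equiv E|E[S(0,n)|Y_n]|^2\le\frac{2nB}{(1-\alpha)\log_2n}+o(nd).$$

**PROOF.** Put $Z(s,u)=E[S(s,u)|Y_s,Y_u]$ and $J(s,u)=E|Z(s,u)|^2$. For $s<t<u$ write $Z=Z(s,u)$, $Z_1=Z(s,t)$ and $Z_2=Z(t,u)$. Let $P$ denote conditional expectation given $(Y_s,Y_u)$.

The past and the future are independent given $Y_t$, and $E[Z_2|Y_t]=0$. Hence $Z_1$ and $Z_2$ are orthogonal, and $E[S(s,u)|Y_s,Y_t,Y_u]=Z_1+Z_2$. It follows that $Z=P(Z_1+Z_2)$ and

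$$E|Z_1+Z_2-Z|^2=J(s,t)+J(t,u)-J(s,u)\ge0.\tag{4.7}$$

Define $T(\ell)=\ell^{-1}\int_{\mathbb R}J(u-\ell,u)\,du$. Then

$$J\le T(\ell)\le nd.\tag{4.8}$$

For the left inequality, apply (4.7) along a grid of mesh $\ell$ and average over its offset. The right inequality holds because each observation contributes at most $d$ to $E|S(u-\ell,u)|^2$.

Fix $\varepsilon\in(0,1)$ and an integer $q\ge2$. Let $\rho\in(0,1)$ solve $\rho+\rho^q=1$, and put $\nu=1-\rho$, $\ell_h=\varepsilon n\rho^h$ and $T_h=T(\ell_h)$. Let $N$ be the largest integer with $\ell_N\ge d\log^2n$, so that

$$N\sim(1-\alpha)\log n/\log(1/\rho).$$

Constants in $O(\cdot)$ below may depend on $\varepsilon$ and $q$.

For $0\le h<N$ take $s=u-\ell_h$ and $t=u-\ell_{h+1}$, so that $t-s=\nu\ell_h=\ell_{h+q}$. Use the norm $\|V\|^2=\int_0^{(1+\varepsilon)n}E|V|^2du$ and its inner product. The vectors $Z,Z_1,Z_2$ vanish for $u$ outside this range. Thus $\|Z\|^2=\ell_hT_h$ and $\|Z_1\|^2=\nu\ell_hT_{h+q}$, and by (4.7)

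$$\|Z_1+Z_2-Z\|^2=\ell_h\Theta_h,\qquad\Theta_h=\nu T_{h+q}+\rho T_{h+1}-T_h\ge0.$$

We have $\langle PZ_1,Z\rangle=\langle Z_1,Z\rangle=\|Z_1\|^2-\langle Z_1,Z_1+Z_2-Z\rangle$. Expanding $\|PZ_1-\nu Z\|^2\ge0$ and using the Cauchy–Schwarz inequality gives

$$\frac{\|PZ_1\|^2}{\nu\ell_h}\ge\nu(2T_{h+q}-T_h)-2\sqrt{\nu nd\,\Theta_h}.$$

The sums $\sum_{h<N}(T_{h+q}-T_h)$ and $\sum_{h<N}\Theta_h$ telescope, and they are $O(nd)$ by (4.8). Consequently

$$\sum_{h<N}\frac{\|PZ_1\|^2}{\nu\ell_h}\ge\nu NJ-O(nd\sqrt N).\tag{4.9}$$

For an upper bound, put $\mathcal I_h(u)=H(Y_u|Y_{u-\ell_h})-H(Y_u|Y_{u-\ell_{h+1}})$. These nonnegative terms telescope, so $\sum_{h<N}\mathcal I_h(u)\le B\log2$. For large $n$ we have $\nu\ell_h\ge1/\varepsilon$, and Lemma 4.1 gives

$$\frac{\|PZ_1\|^2}{\nu\ell_h}\le2(1+\varepsilon)^2\int_0^{(1+\varepsilon)n}\mathcal I_h(u)\,du+O(n\omega^2/\ell_h).$$

The sum over $h<N$ is at most $2(1+\varepsilon)^3nB\log2+O(nd)$. Comparison with (4.9) yields

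$$J\le(1+\varepsilon)^3\,\frac{\log(1/\rho)}{1-\rho}\cdot\frac{2nB}{(1-\alpha)\log_2n}+o(nd).$$

Let $\varepsilon\to0$ and $q\to\infty$. Then $\rho\to1$, and the lemma follows. ∎

**PROOF OF PROPOSITION 3.1.** We may truncate $\hat F_n$ to $[0,1]$, so that the loss is at most one.

*The prior.* Fix $\varepsilon\in(0,1)$. Let $\zeta_k$ be independent, with a common smooth, compactly supported density of mean $0$, variance $1$ and Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density has these properties. For $1\le k\le d=K-1$ put

$$t_k=k/K,\quad y_k=y(t_k),\quad\sigma_k^2=\frac{y_k}{n(t_k^{m+1}+\varepsilon t_k^{3/2})},\quad\theta_k=\sigma_k\zeta_k .$$

Let $f_\theta=1+\sum_{k\le d}\theta_k\varphi_k$, with integral $F_\theta$. On the support of the prior,

$$\|f_\theta-1\|_\infty\le\eta_n=O(K/\sqrt n)\to0,\qquad\text{and}\qquad\sum\sigma_k^2=O(K^{3/2}/n)=o(1/K).\tag{4.10}$$

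In particular $f_\theta$ is a positive density for large $n$.

Since $t^{3/2}\ge t^{m+1}$ on $[0,1]$, the mean of $\sum(\pi k)^{2m}\theta_k^2$ is at most $L/(1+\varepsilon)+o(1)$ by (2.2). Each summand is $O(1/K)$. By Hoeffding's inequality the sum is at most $L/(1+\varepsilon/2)$ except with probability $e^{-c'K}$, for some $c'>0$. When this bound holds and $n$ is large, (4.10) gives $F_\theta\in\mathcal F$. It therefore suffices to bound the Bayes risk $\mathcal R_n$ from below.

*The information inequality.* Let $\xi_\theta=(\varphi_k/f_\theta)_{k\le d}$ be the score. It has mean zero and covariance $I_\theta=(\int\varphi_k\varphi_l/f_\theta)_{k,l}$. Put $S=\sum_i\xi_\theta(X_i)$. Set $V=E[S|\theta,Y_n]$ if $z<1$, and $V=S$ if $z=1$. Then

$$E[V|\theta]=0,\qquad E[VV^\top|\theta]=nI_\theta-\Gamma_\theta,\qquad\Gamma_\theta\succeq0.$$

Let $\Lambda$ be the gradient of the logarithm of the prior density. Integration by parts in $\theta_k$ gives

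$$E[(\hat F_n(x)-F_\theta(x))(S_k+\Lambda_k)]=\psi_k(x)/(\pi k).$$

By conditioning, $S_k$ may be replaced here by $V_k$. Put

$$e(x)=\big(y_k\psi_k(x)/(\pi k)\big)_{k\le d},\qquad h(x)=e(x)^\top(V+\Lambda)/n.$$

Integrating the inequality $(\hat F_n-F_\theta)^2f_\theta\ge2(\hat F_n-F_\theta)h-h^2/f_\theta$, we obtain

$$n\mathcal R_n\ge2\sum_k\frac{y_k}{(\pi k)^2}-E\int\frac{e^\top I_\theta e}{f_\theta}+\frac1nE\int\frac{e^\top\Gamma_\theta e}{f_\theta}-\frac1nE\int\frac{(e^\top\Lambda)^2}{f_\theta}.\tag{4.11}$$

*The three integrals.* The first is

$$\iint\Big(\sum_k\frac{y_k\psi_k(x)\varphi_k(x')}{\pi k}\Big)^2E\frac1{f_\theta(x)f_\theta(x')}\,dx\,dx'.$$

We have $Ef_\theta(x)=1$ and $Var\,f_\theta(x)\le2\sum\sigma_k^2$. Taylor's formula and (4.10) give $Ef_\theta(x)^{-2}\le1+o(1/K)$ uniformly in $x$. By the Cauchy–Schwarz inequality and orthonormality,

$$E\int\frac{e^\top I_\theta e}{f_\theta}\le\sum_k\frac{y_k^2}{(\pi k)^2}+o(1/K).\tag{4.12}$$

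For the second integral, suppose first that $z<1$. For large $n$ the function $\sqrt{1-\eta_n}\,\xi_\theta$ satisfies (4.6). Lemma 4.2 and (2.2) give $E[|V|^2|\theta]\le nK(r+o(1))$, uniformly in $\theta$. Since $\operatorname{tr}I_\theta\ge d/(1+\eta_n)$, we get $\operatorname{tr}\Gamma_\theta\ge nK(1-r-o(1))$. Now $\Gamma_\theta\succeq0$ and $y_k\ge\lambda k/K$, so

$$\frac1n\int\frac{e^\top\Gamma_\theta e}{f_\theta}\ge\frac1{n(1+\eta_n)}\sum_k\frac{y_k^2(\Gamma_\theta)_{kk}}{(\pi k)^2}\ge\frac{\lambda^2(1-r)-o(1)}{\pi^2K}.\tag{4.13}$$

For $z=1$ this holds trivially, because $\lambda=0$.

For the third integral, $E\Lambda_k^2\le(1+\varepsilon)/\sigma_k^2$ gives

$$\frac1nE\int\frac{(e^\top\Lambda)^2}{f_\theta}\le\frac{1+\varepsilon}{1-\eta_n}\sum_k\frac{y_k(t_k^{m+1}+\varepsilon t_k^{3/2})}{(\pi k)^2}=\frac{p+O(\varepsilon)+o(1)}{\pi^2K}.\tag{4.14}$$

*Conclusion.* From $\sum_{k\ge1}(\pi k)^{-2}=1/6$ we have

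$$\sum_{k\le d}\frac{2y_k-y_k^2}{(\pi k)^2}=\frac16-\frac1{\pi^2K}\Big(1+\int\frac{(1-y)^2}{t^2}dt+o(1)\Big).$$

Together with (4.11)–(4.14), this shows that

$$\pi^2K\Big(\frac16-n\mathcal R_n\Big)\le1+\int\frac{(1-y)^2}{t^2}dt-\lambda^2(1-r)+p+O(\varepsilon)+o(1).$$

By the definitions of $y$ and $\tau$, $\lambda^2(1-r)=\int y(y-w)t^{-2}dt$ and $p=\int y(1-w)t^{-2}dt$. Since

$$(1-y)^2-y(y-w)+y(1-w)=1-y,$$

the right side is $g+O(\varepsilon)+o(1)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**PROOF OF THEOREM 3.2.** By (1.1), $\inf_{\mathcal F}j(n)$ differs by at most one from $(6\sup_{\mathcal F}MISE(\hat F_n))^{-1}$. Also

$$\frac16\Big(\frac1{6n}-\frac{g+o(1)}{\pi^2cn^{1+\alpha}}\Big)^{-1}=n+(\Delta(z)+o(1))n^{1-\alpha}.\tag{4.15}$$

Proposition 3.1 applies to every sequence of estimators with $B_n$ bits. Hence $\limsup D_n(B_n)/n^{1-\alpha}\le\Delta(z)$ in case (i), and the same holds with $z=1$ in case (ii).

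Conversely, let $z'<z$. Then $\kappa(z')<\kappa(z)$, so $\hat F_n^{z'}$ uses at most $B_n$ bits for large $n$. Theorem 3.1, (A2), the inequality $\int f^2\ge1$ and (4.15) give $\liminf D_n(B_n)/n^{1-\alpha}\ge\Delta(z')$. Letting $z'\uparrow z$ proves (i) and (ii).

Part (iii) follows from (i), because $D_n(B)$ is nondecreasing in $B$ and $\Delta(z)$ has the sign of $z-z_*$. ∎

**PROOF OF THEOREM 3.3.** Let $c=c(1)$ and fix $A'\in(2c,A)$. Register $k$ misses the first $n_k=\#\{i:N_i<k\}$ observations. There is an $i_0$ such that $n_k\le i_0+(k/A')^{2m+1}$ for all $k$. Hence $n_k\le n/2$ for all $k<K$ when $n$ is large.

Let $F_n^\dagger$ be $\check F_n$ computed without rounding, and let $\theta_k^\dagger$ be its register averages. By exchangeability, the conditional mean of $F_n^\dagger$ given the order statistics is $\tilde F_n$. Moreover

$$E(\theta_k^\dagger-\bar\theta_k)^2=\frac{n_k\,Var\,\varphi_k(X_1)}{n(n-n_k)}\le\frac{4n_k}{n^2}.$$

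Therefore, with $C_1$ depending only on $m,L,M$,

$$0\le MISE(F_n^\dagger)-MISE(\tilde F_n)\le\|f\|_\infty\sum_{k<K}\frac{4n_k}{(n\pi k)^2}\le\frac{C_1(A')^{-2m-1}+o(1)}{n^{1+\alpha}} .$$

The rounding errors in one register total at most $\sum i^{-2}<2$. They change the estimate by $O(1/n)$ in $L^2(f)$, and so change its MISE by $O(n^{-3/2})=o(n^{-1-\alpha})$.

Finally, $G=g+p$ at $z=1$, so Lemmas 3.1 and 3.2 give

$$\sup_{\mathcal F}MISE(\tilde F_n)\le\frac1{6n}-\frac{g(1)+o(1)}{\pi^2cn^{1+\alpha}}.$$

Combine these bounds, invert as in (4.15), and let $A'\uparrow A$. ∎
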